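\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\pw}{\pi_{\mathrm{w}}}
\newcommand{\pb}{\pi_{\mathrm{b}}}

\begin{document}
\title{A short proof that random feature neural networks learn Black-Scholes type PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives an elementary proof of Gonon's theorem that random ReLU networks approximate and learn solutions of non-degenerate Black-Scholes type PDEs without the curse of dimensionality. The main observation is that the Student density of the hidden weights, being a mixture of Gaussians, dominates the Fourier transform of the solution pointwise. The solution is therefore the mean of a \emph{bounded} random neuron, and Hoeffding's inequality with a halving argument bounds the uniform error. Neither gamma function estimates nor Rademacher complexities are needed. The same proof lowers the non-degeneracy threshold from $1/(2^{3/2}\pi)$ to the optimal value $1/(4\pi)$. Short derivations of the prediction error bounds are included.
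\end{abstract}

\section{Introduction}

In a random feature neural network the hidden layer is sampled once, from a distribution that does not depend on the target, and only the linear output layer is fitted. Training is then a convex problem, and the central question is how many random neurons are needed. \citet{Gonon} answered this question for the Kolmogorov equations of sufficiently non-degenerate exponential L\'evy models. His main theorem (Theorem~3.1 there, stated for PDEs as Theorem~3.6) says that $N$ random ReLU neurons approximate the solution uniformly on a cube with error of order $N^{-1/2}$, using output weights of order $N^{-1}$, with constants polynomial in the dimension $d$. From it he deduces prediction error bounds for three training methods (Corollary~5.4 there).\footnote{Statement numbers and comments on \citet{Gonon} refer to the arXiv version of June 2021.}

The original proof starts from a general approximation theorem, obtained from a ReLU expansion with a separately treated affine part, symmetrization and the Ledoux--Talagrand contraction principle. The constant in that theorem is a $d$-dimensional integral, which is then controlled through high moments of $\chi^2$ variables and two-sided Stirling bounds. A second gamma function computation bounds the output weights. Later work has mainly treated other norms, activations and equations, see \citet{NS}, \citet{DMSW} and \citet{MG}. The first of these articles covers the heat equation, again by symmetrization and gamma function estimates. \citet{HFG} apply the general theorem of \citet{Gonon} as it stands. We are not aware of an earlier simplification of the proof.

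Here the dependence on $d$ is settled by one inequality. The Fourier transform of the target is bounded by a multiple of a Gaussian density. The Student density is an average of Gaussian densities over all variances, and we keep only the variances close to the right one. The normalizing constants then cancel and do not have to be estimated. Cutting off each plane wave before expanding it in ReLUs removes the affine part, and what remains is an average of bounded Lipschitz functions. The uniform bound, the mean square bound and the bound on the weights follow together. The complete proof of the main theorem consists of Proposition~\ref{prop:sampling} and the three steps proving Theorem~\ref{thm:approx}. It quotes only Fourier inversion and Hoeffding's inequality.

Several ingredients are borrowed. We retain the plan of sampling from a Fourier representation with importance weights, which comes from \citet{Barron}, \citet{RR}, \citet{GGO} and \citet{Gonon}. Second derivatives as ReLU coefficients appear, for instance, in \citet{KB} and \citet{HSSV}. The halving argument is Kolmogorov's chaining written as a single inequality; for Hoeffding-type uniform bounds for random ReLU networks see also \citet{LS}. The mixture representation of the Student law is classical, and \citet{Gonon} uses it to compute moments of the hidden weights. For least squares we adapt the leave-one-out argument of \citet{FW} and \citet{MVZ}, and for stochastic gradient descent we quote \citet{SZ}, as the original does.

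Section~\ref{sec:prelim} fixes the networks and proves the sampling bound. Section~\ref{sec:approx} proves the main theorem and its PDE form. Sections~\ref{sec:learning} and~\ref{sec:PDE} derive the prediction error bounds.

\subsection{Notation}
Fix $M>0$ and let $Q=[-M,M]^d$. For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms, and exponentials and products act coordinatewise. The Frobenius norm is $\|\cdot\|_F$. For a random variable $\zeta$ we write $\|\zeta\|_{L^q}=\E[|\zeta|^q]^{1/q}$. The symbol $\lesssim$ hides a factor that depends only on $M$ and the parameters $\nu,\pb,C$ introduced below, and never on $d$, $N$ or the target.

\section{Random neural networks and a sampling bound}\label{sec:prelim}

Let $\varrho(t)=\max(t,0)$. The networks are
\[
H^{A,B}_W(x)=\sum_{i=1}^N W_i\,\varrho(A_i\cdot x+B_i),\qquad x\in\R^d,
\]
with independent hidden weights $A_1,\dots,A_N,B_1,\dots,B_N$, distributed throughout as follows.
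\begin{itemize}
\item Each $A_i$ has the Student law $t_\nu(0,I_d)$ with $\nu>0$. This is the law of $Z/\sqrt{2\Lambda}$, where $Z\sim\mathcal N(0,I_d)$ and $2\nu\Lambda\sim\chi^2(\nu)$ are independent. Conditioning on $\Lambda$ gives its density,
\begin{equation}\label{eq:mixture}
\pw(\xi)=\E\big[(\Lambda/\pi)^{d/2}e^{-\Lambda\|\xi\|^2}\big].
\end{equation}
\item Each $B_i$ has a density $\pb>0$ such that $1/\pb$ is bounded by a polynomial. We call its degree $k$, so that $1/\pb(u)\lesssim(1+|u|)^k$. Since $\pb$ is integrable, $k\ge1$.
\end{itemize}

\begin{proposition}\label{prop:sampling}
Let $U_1,\dots,U_N$ be i.i.d.\ random functions on $Q$ such that, for a constant $K$,
\[
|U_i(0)|\le K,\qquad |U_i(x)-U_i(y)|\le K\|x-y\|_\infty/M\quad\text{for all }x,y\in Q.
\]
Then $S(x)=\frac1N\sum_{i=1}^NU_i(x)-\E[U_1(x)]$ satisfies $\big\|\sup_Q|S|\big\|_{L^2}\le7K\sqrt{d/N}$.
\end{proposition}

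\begin{proof}
If $\zeta$ is the centred average of $N$ independent variables with values in $[-1,1]$, the inequality of \citet{Hoeffding} reads $\P(\zeta^2>t)\le2e^{-Nt/2}$. Integration gives $\E[\zeta^{2d}]\le2\,d!\,(2/N)^d\le(4d/N)^d$. Thus, with $\beta=2K\sqrt{d/N}$,
\[
\|S(0)\|_{L^{2d}}\le\beta,\qquad\|S(x)-S(y)\|_{L^{2d}}\le\beta\|x-y\|_\infty/M.
\]
Let $\kappa$ be the smallest constant such that
\[
\Big\|\sup_{x\in y+rQ}|S(x)-S(y)|\Big\|_{L^{2d}}\le\kappa r\qquad\text{for all cubes }y+rQ\subset Q,\ r>0.
\]
The Lipschitz condition gives $\kappa\le2K<\infty$. Split such a cube into $2^d$ cubes of half the side length. Passing through the centre of a small cube, we see that the supremum of $|S-S(y)|$ over it has $L^{2d}$-norm at most $(\kappa+\beta)r/2$. Taking the maximum of $2^d$ variables costs at most a factor $(2^d)^{1/(2d)}=\sqrt2$ in this norm. Hence $\kappa\le(\kappa+\beta)/\sqrt2$, that is, $\kappa\le(1+\sqrt2)\beta$. It follows that $\|\sup_Q|S|\|_{L^2}\le\beta+\kappa\le7K\sqrt{d/N}$.
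\end{proof}

\section{Approximation bounds}\label{sec:approx}

We first treat convolutions and then check that the PDE solutions are of this form.

\subsection{Convolutional functions}

Consider a Borel function $\Phi\in L^1(\R^d)$, a random vector $V$ and a constant $C>0$ with
\begin{equation}\label{eq:target}
H(x)=\E[\Phi(x+V)],\qquad|\E[e^{i\xi\cdot V}]|\le e^{-C\|\xi\|^2}\quad\text{for all }x,\xi\in\R^d,
\end{equation}
and put $\theta=(4\pi C)^{-d/2}\|\Phi\|_{L^1(\R^d)}$.

\begin{theorem}\label{thm:approx}
There are constants $C_{\mathrm{app}},C_{\mathrm{wgt}}$, depending only on $\nu,\pb,C,M$, with the following property. For all $d,N\in\N$ and every $H$ as in \eqref{eq:target} there is a $\sigma(A,B)$-measurable random vector $W$ such that
\begin{equation}\label{eq:main}
\Big\|\sup_{x\in Q}|H^{A,B}_W(x)-H(x)|\Big\|_{L^2}\le\frac{C_{\mathrm{app}}\,\theta\,d^{k+\frac52}}{\sqrt N},
\qquad
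\max_{i\le N}|W_i|\le\frac{C_{\mathrm{wgt}}\,\theta\,d^{k+1}}{N}.
\end{equation}
\end{theorem}

\begin{remark}
If $C\ge1/(4\pi)$, then $\theta\le\|\Phi\|_{L^1(\R^d)}$. So the theorem contains \citet[Theorem~3.1]{Gonon}, which assumes $C>1/(2^{3/2}\pi)$ and $\nu>1$, bounds the first moment of the supremum, and has the larger factors $(\nu+d)^{k+3}$ and $(\nu+d)^{2k+1/2}$ with the same $k$. It also contains the mean square bound of Remark~3.2 there.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\textit{Step 1: comparison of densities.} The characteristic function of $V$ is integrable, so $V$ has the bounded density $p(y)=(2\pi)^{-d}\int e^{-i\xi\cdot y}\E[e^{i\xi\cdot V}]\,d\xi$. Inserting it into $H(x)=\int\Phi(y)p(y-x)\,dy$ gives
\[
H(x)=\int_{\R^d}e^{i\xi\cdot x}G(\xi)\,d\xi,\qquad G(\xi)=(2\pi)^{-d}\,\E[e^{i\xi\cdot V}]\int_{\R^d}\Phi(y)e^{-i\xi\cdot y}\,dy,
\]
and by the definition of $\theta$,
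\begin{equation}\label{eq:G}
|G(\xi)|\le\theta\,(C/\pi)^{d/2}e^{-C\|\xi\|^2}.
\end{equation}
Restrict the expectation in \eqref{eq:mixture} to the event $1-\frac1{2d}\le\Lambda/C\le1-\frac1{4d}$. Its probability is $\gtrsim1/d$, because the density of $\Lambda$ does not depend on $d$ and has a positive minimum on $[C/2,C]$. On this event $\Lambda^d\ge C^d/2$, by Bernoulli's inequality. Therefore
\begin{equation}\label{eq:ratio}
\pw(\xi)\gtrsim\frac1d\,(C/\pi)^{d/2}e^{-C(1-\frac1{4d})\|\xi\|^2},
\qquad\text{and so}\qquad
\frac{|G(\xi)|}{\pw(\xi)}\lesssim\theta\,d\,e^{-C\|\xi\|^2/(4d)}.
\end{equation}

\textit{Step 2: from plane waves to neurons.} Fix a smooth function $\chi\colon\R\to\R$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
r=r(\xi)=1+M\|\xi\|_1,\qquad\psi_\xi(t)=\chi(t/r)\,\mathrm{Re}\big(G(\xi)e^{it}\big),\qquad f(\xi,u)=\frac{\psi_\xi''(-u)}{\pw(\xi)\pb(u)}.
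\]
Since $r\ge1$, we have $|\psi_\xi''|\lesssim|G(\xi)|$. Also $f(\xi,u)=0$ for $|u|>2r$, and $1/\pb(u)\lesssim r^k$ for $|u|\le 2r$. By \eqref{eq:ratio}, $|f(\xi,u)|\lesssim\theta d\,r^ke^{-Cs^2/4}$, where $s=\|\xi\|/\sqrt d$. Now $r\le d(1+Ms)$, and $(1+Ms)^{k+1}e^{-Cs^2/4}$ is bounded in $s\geq0$. Hence
\begin{equation}\label{eq:f}
\sup_{\xi,u}|f(\xi,u)|\lesssim\theta d^{k+1},\qquad K:=\sup_{\xi,u}2r(\xi)|f(\xi,u)|\lesssim\theta d^{k+2}.
\end{equation}

\textit{Step 3: sampling.} Put $W_i=f(A_i,B_i)/N$ and $U_i(x)=f(A_i,B_i)\varrho(A_i\cdot x+B_i)$, so that $H^{A,B}_W=\frac1N\sum_iU_i$. Whenever $f(A_i,B_i)\ne0$, both $|B_i|$ and $M\|A_i\|_1$ are at most $2r(A_i)$. Thus the $U_i$ satisfy the hypotheses of Proposition~\ref{prop:sampling} with the constant $K$. As $\psi_\xi$ has compact support, integration by parts gives $\int\psi_\xi''(-u)\varrho(t+u)\,du=\psi_\xi(t)$. For $x\in Q$ we have $|\xi\cdot x|\le r(\xi)$, so the cutoff equals $1$ at $t=\xi\cdot x$ and
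\[
\E[U_1(x)]=\int_{\R^d}\psi_\xi(\xi\cdot x)\,d\xi=\mathrm{Re}\int_{\R^d}G(\xi)e^{i\xi\cdot x}\,d\xi=H(x).
\]
Proposition~\ref{prop:sampling} and \eqref{eq:f} now give both bounds in \eqref{eq:main}.
\end{proof}

\begin{remark}
The factor $\theta$ reflects the size of the target: \eqref{eq:G} gives $|H|\le\theta$. In particular, for $C>1/(4\pi)$ the target is exponentially small in $d$ compared with $\|\Phi\|_{L^1(\R^d)}$.

The threshold $1/(4\pi)$ cannot be lowered. Let $C<C'<1/(4\pi)$, let $V\sim\mathcal N(0,2CI_d)$ and let $\Phi$ be the density of $\mathcal N(0,2(C'-C)I_d)$. Then $H(x)=(4\pi C')^{-d/2}e^{-\|x\|^2/(4C')}$. A single neuron is monotone along a coordinate axis, so its uniform error on $Q$ is at least $\frac12(1-e^{-M^2/(4C')})(4\pi C')^{-d/2}$. Hence no bound of the form $\mathrm{poly}(d)\|\Phi\|_{L^1(\R^d)}/\sqrt N$ holds for all $d$ and $N$.
\end{remark}

\subsection{Non-degenerate L\'evy models}

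For each $d$, let $L^d$ be a L\'evy process in $\R^d$ with triplet $(\Sigma^d,\gamma^d,\nu^d_{\mathrm L})$, where $\nu^d_{\mathrm L}$ has bounded support. Set $\tilde\gamma^d_i=\gamma^d_i+\frac12\Sigma^d_{ii}+\int(e^{y_i}-1-y_i\mathbf 1_{\{\|y\|\le1\}})\,\nu^d_{\mathrm L}(dy)$. For a payoff $\varphi_d\colon(0,\infty)^d\to\R$, the associated Kolmogorov equation is
\begin{equation}\label{eq:PDE}
\begin{aligned}
\partial_tu_d(t,s)&=\frac12\sum_{i,j=1}^ds_is_j\Sigma^d_{ij}\partial_{s_i}\partial_{s_j}u_d(t,s)+\sum_{i=1}^ds_i\tilde\gamma^d_i\partial_{s_i}u_d(t,s)\\
&\quad+\int_{\R^d}\Big[u_d(t,se^y)-u_d(t,s)-\sum_{i=1}^d(e^{y_i}-1)s_i\partial_{s_i}u_d(t,s)\Big]\nu^d_{\mathrm L}(dy),\\
u_d(0,s)&=\varphi_d(s).
\end{aligned}
\end{equation}
The Black-Scholes equation is the case $\nu^d_{\mathrm L}=0$.

\begin{theorem}\label{thm:levy}
Let $p\ge0$ and $c,C,T>0$ with $CT\ge1/(4\pi)$. Suppose that for every $d$
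\[
\|\varphi_d\circ\exp\|_{L^1(\R^d)}\le cd^p,\qquad\tfrac12\,\xi\cdot\Sigma^d\xi\ge C\|\xi\|^2\quad\text{for all }\xi\in\R^d,
\]
and that $u_d\in C^{1,2}((0,T]\times(0,\infty)^d)\cap C([0,T]\times(0,\infty)^d)$ solves \eqref{eq:PDE} and has at most polynomial growth. Then $H_d(x)=u_d(T,e^x)$ is of the form \eqref{eq:target}, with $CT$ in place of $C$ and $\theta\le cd^p$. Consequently there is $C_0$ such that for all $d,N\in\N$ some $\sigma(A,B)$-measurable $W$ satisfies
\[
\E\Big[\sup_{x\in Q}|H^{A,B}_W(x)-u_d(T,e^x)|\Big]\le\frac{C_0\,d^{p+k+\frac52}}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
We use the standard Feynman--Kac argument. By the chain rule, \eqref{eq:PDE} says that $v(t,x)=u_d(t,e^x)$ solves $\partial_tv=\mathcal Av$, where $\mathcal A$ is the generator of $L^d$. By It\^o's formula, $v(T-t,x+L^d_t)$ is a local martingale on $[0,T)$. It is dominated by a multiple of $\exp(q\sup_{t\le T}\|L^d_t\|)$ for some $q>0$. For a L\'evy process with bounded jumps this variable is integrable \citep[Theorems~25.3 and~25.18]{Sato}. So the expectation of the local martingale is constant. Letting $t\uparrow T$ and using $L^d_{T-}=L^d_T$ a.s.\ gives $H_d(x)=\E[\varphi_d(\exp(x+L^d_T))]$.

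Since $L^d_T$ is the sum of an $\mathcal N(0,T\Sigma^d)$ vector and an independent vector, $|\E[e^{i\xi\cdot L^d_T}]|\le e^{-CT\|\xi\|^2}$. Now apply Theorem~\ref{thm:approx} with $\Phi=\varphi_d\circ\exp$ and $V=L^d_T$.
\end{proof}

\section{Learning the output weights}\label{sec:learning}

This section turns Theorem~\ref{thm:approx} into prediction error bounds for the three training methods of \citet{Gonon}. Because the loss is quadratic and the model is linear in $W$, the statistical error can be handled by variance computations.

\subsection{The learning problem}\label{subsec:problem}

Let $H$ be as in \eqref{eq:target}. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ and the test point $(\bar X,\bar Y)$ are i.i.d.\ in $Q\times\R$, independent of $(A,B)$, and satisfy $\E[Y_1|X_1]=H(X_1)$. Write
\[
z(x)=\big(\varrho(A_j\cdot x+B_j)\big)_{j\le N},\qquad H_w(x)=w\cdot z(x),\qquad\Rc_n(w)=\frac1n\sum_{i=1}^n(H_w(X_i)-Y_i)^2.
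\]
Minimizers of $\Rc_n$ are chosen as measurable functions of $(A,B)$ and the data. We denote by $W^*$ the vector from Theorem~\ref{thm:approx} and by $a_N=C_{\mathrm{app}}\theta d^{k+5/2}/\sqrt N$ its error bound.

\subsection{Regression}

Let $\widehat W$ minimize $\Rc_n$ over $\R^N$, and let $T_L$ be the projection of $\R$ onto $[-L,L]$.

\begin{theorem}\label{thm:ols}
If $|H|\le L$ and $\E[(Y_1-H(X_1))^2|X_1]\le\sigma^2$, then
\[
\|H(\bar X)-T_L(H_{\widehat W}(\bar X))\|_{L^2}\le a_N+2(\sigma+L)\sqrt{N/(n+1)}.
\]
\end{theorem}

\begin{proof}
We follow the leave-one-out method of \citet[Theorem~1]{MVZ}. Let $m=n+1$ and $(X_m,Y_m)=(\bar X,\bar Y)$. Put $\mathbf Y=(Y_i)_{i\le m}$, $\mathbf H=(H(X_i))_{i\le m}$ and $\varepsilon=\mathbf Y-\mathbf H$. Let $P$ be the orthogonal projection of $\R^m$ onto $\{(H_w(X_i))_{i\le m}:w\in\R^N\}$, let $h=P_{mm}\in[0,1]$, and let $\hat y=H_{\widehat W}(X_m)$.

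If $Y_m$ is replaced by $\hat y$, then $\widehat W$ is a least squares solution for all $m$ points. Hence $\hat y=(P\mathbf Y)_m+h(\hat y-Y_m)$, that is, $(1-h)(\hat y-\mathbf H_m)=(P\mathbf Y-\mathbf H)_m-h\varepsilon_m$. The truncated error is at most $|\hat y-\mathbf H_m|$ and at most $2L$. Averaging these bounds with weights $1-h$ and $h$ gives
\[
|T_L(\hat y)-\mathbf H_m|\le|(P\mathbf Y-\mathbf H)_m|+h|\varepsilon_m|+2Lh.
\]
Given $A,B,X_1,\dots,X_m$, the $\varepsilon_i$ are independent and centred, with variance at most $\sigma^2$. Since the $m$ points are exchangeable and $\operatorname{tr}P\le N$, we get $\E[h^2]\le\E[h]\le N/m$, $\E[h^2\varepsilon_m^2]\le\sigma^2N/m$ and
\[
\E[(P\mathbf Y-\mathbf H)_m^2]=\frac1m\E\big[\|P\mathbf H-\mathbf H\|^2+\|P\varepsilon\|^2\big]\le a_N^2+\frac{\sigma^2N}m.
\]
The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\subsection{Constrained regression}

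Let $\widehat W_\lambda$ minimize $\Rc_n$ over the ball $\{\|w\|\le\lambda\}$. Here $\lambda=\ell/\sqrt N>0$ with $\ell\ge C_{\mathrm{wgt}}\theta d^{k+1}$, so that the ball contains $W^*$.

\begin{theorem}\label{thm:constrained}
If $\nu>2$ and $m_Y=\|Y_1\|_{L^4}<\infty$, then
\[
\|H(\bar X)-H_{\widehat W_\lambda}(\bar X)\|_{L^2}\le a_N+C_{\mathrm{est}}\frac{\ell d+m_Y}{n^{1/4}},
\]
where $C_{\mathrm{est}}$ depends only on $\nu$ and $M$.
\end{theorem}

\begin{proof}
Write $\E'$ for expectation given $(A,B)$, and let $\delta=\lambda M(\sum_j\|A_j\|_1^2)^{1/2}$. Then $\lambda\|z(x)-z(0)\|\le\delta$ on $Q$. Also $\E[\delta^2]\lesssim\ell^2d^2$, since each coordinate of $A_j$ has the law $t_\nu(0,1)$. Let $W$ be any estimator in the ball, possibly using independent randomization. Let $\tau>0$ be $\sigma(A,B)$-measurable with $\E'[H_W(0)^4]\le\tau^4$. We claim that
\begin{equation}\label{eq:oracle}
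\|H(\bar X)-H_W(\bar X)\|_{L^2}^2\le a_N^2+\frac{3\,\E[\delta^2+\tau^2+m_Y^2]}{\sqrt n}+\E[\Rc_n(W)-\Rc_n(\widehat W_\lambda)].
\end{equation}
The risk $\Rc(w)=\E'[(H_w(\bar X)-\bar Y)^2]$ differs from $\E'[(H_w(\bar X)-H(\bar X))^2]$ by a constant, and $\E'[\Rc_n(\widehat W_\lambda)]\le\E'[\Rc_n(W^*)]=\Rc(W^*)$. So it suffices to show $\E'[\Rc(W)-\Rc_n(W)]\le3(\delta^2+\tau^2+m_Y^2)/\sqrt n$. We have $H_W(X_i)-Y_i=v\cdot Z_i$ with
\[
v=\big(W/\lambda,\;H_W(0)/\tau,\;-1\big),\qquad Z_i=\big(\lambda(z(X_i)-z(0)),\;\tau,\;Y_i\big).
\]
Hence $\Rc(W)-\Rc_n(W)=v^\top\Delta v\le\|v\|^2\|\Delta\|_F$, where $\Delta=\E'[Z_1Z_1^\top]-\frac1n\sum_iZ_iZ_i^\top$. Given $(A,B)$ the $Z_i$ are i.i.d., so
\[
\E'[\|\Delta\|_F^2]\le\frac{\E'[\|Z_1\|^4]}n\le\frac{(\delta^2+\tau^2+m_Y^2)^2}n.
\]
As $\E'[\|v\|^4]\le9$, the Cauchy--Schwarz inequality proves \eqref{eq:oracle}.

For $W=\widehat W_\lambda$ the last term in \eqref{eq:oracle} vanishes. Moreover $\Rc_n(W)\le\Rc_n(0)$, so the triangle inequality for the empirical $L^2$-norm gives $|H_W(0)|\le\delta+2\Rc_n(0)^{1/2}$. Since $\E'[\Rc_n(0)^2]\le m_Y^4$, we may take $\tau=\delta+2m_Y$.
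\end{proof}

\subsection{Stochastic gradient descent}

Let $\Pi$ be the projection onto the same ball. Fix $\eta_0>0$ and a batch size $\mathfrak B$, and let the indices $J_{i,t}$ be i.i.d.\ uniform on $\{1,\dots,n\}$, independent of everything else. Starting from $W^{(1)}=0$, define
\[
W^{(t+1)}=\Pi\Big(W^{(t)}-\frac{\eta_0}{\sqrt t}\,\hat g_t\Big),\qquad\hat g_t=\frac2{\mathfrak B}\sum_{i=1}^{\mathfrak B}\big(H_{W^{(t)}}(X_{J_{i,t}})-Y_{J_{i,t}}\big)z(X_{J_{i,t}}).
\]

\begin{proposition}\label{prop:sgd}
If $\nu>4$, $\E[B_1^4]<\infty$ and $m_Y=\|Y_1\|_{L^4}<\infty$, then for all $\Tc\in\N$
\[
\|H(\bar X)-H_{W^{(\Tc)}}(\bar X)\|_{L^2}\le a_N+C_{\mathrm{opt}}(\ell d+m_Y)\Big(\frac1{n^{1/4}}+\frac{d\sqrt{N(2+\log\Tc)}}{\Tc^{1/4}}\Big),
\]
where $C_{\mathrm{opt}}\geq1$ depends only on $\nu,\pb,M,\eta_0$.
\end{proposition}

\begin{remark}\label{rmk:moment}
The condition $\E[B_1^4]<\infty$ is not displayed in \citet[Proposition~4.5]{Gonon}, but it is used there: the constant obtained in that proof contains $\E[B_1^4]$. Without any moment condition the statement is false. Take $B_1$ Cauchy, $N=n=1$, $X_1=0$ and $Y_1=H(0)>0$. Then $H_{W^{(2)}}(0)=\lambda B_1$ whenever $B_1$ is large, so the prediction error is infinite.
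\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
For $\Tc=1$ the error is $\|H(\bar X)\|_{L^2}\le m_Y$. For $\Tc\ge2$ we use \citet[Theorem~2]{SZ}. It concerns projected stochastic gradient descent with steps $\eta_0/\sqrt t$ for a convex function on a closed convex set of diameter at most $D$. If the gradient estimates are conditionally unbiased with second moments at most $g^2$, then the expected value of the function at the $\Tc$-th iterate exceeds the minimum by at most $(D^2/\eta_0+\eta_0g^2)(2+\log\Tc)/\sqrt\Tc$.

Apply this to $\Rc_n$, conditionally on $(A,B)$ and the data. On $Q$ we have $\|z\|^2\le\Xi:=\sum_j(M\|A_j\|_1+|B_j|)^2$, so we can take $D=2\lambda$ and $g^2=8\Xi(\lambda^2\Xi+\Rc_n(0))$. Minkowski's inequality gives $\|\Xi\|_{L^2}\lesssim Nd^2$, and therefore $D^2+\E[g^2]\lesssim Nd^2(\ell d+m_Y)^2$. This bounds the last term of \eqref{eq:oracle} for $W=W^{(\Tc)}$. In the middle term take $\tau=\lambda\|B\|$, for which $\E[\tau^2]=\ell^2\E[B_1^2]$.
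\end{proof}

\section{Learning bounds for Black-Scholes type PDEs}\label{sec:PDE}

It remains to apply these bounds to $H_d=u_d(T,\exp(\cdot))$. For each $d$, take data as in Section~\ref{subsec:problem} with regression function $H_d$.

\begin{corollary}\label{cor:PDE}
Assume the hypotheses of Theorem~\ref{thm:levy} and let $\nu>4$. Each of the following bounds holds with constants $C_0,\mathfrak p$ that do not depend on $d,N,n,\lambda$ or $\Tc$.
\begin{itemize}
\item[(i)] If $|H_d|\le L$ and $\E[(Y_1-H_d(X_1))^2|X_1]\le cd^p$ for all $d$, then
\[
\|H_d(\bar X)-T_L(H_{\widehat W}(\bar X))\|_{L^2}\le C_0d^{\mathfrak p}\Big(\frac1{\sqrt N}+\frac{\sqrt N}{\sqrt n}\Big).
\]
\item[(ii)] Suppose $\E[Y_1^4]\le cd^p$ for all $d$. Let $\underline c=cC_{\mathrm{wgt}}$, where $C_{\mathrm{wgt}}$ is taken for $CT$ in place of $C$, and let $\underline p=p+k+1$. Fix $\overline c>\underline c$ and $\overline p>\underline p$. If $\underline cd^{\underline p}\le\lambda\sqrt N\le\overline cd^{\overline p}$, then
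\[
\|H_d(\bar X)-H_{\widehat W_\lambda}(\bar X)\|_{L^2}\le C_0d^{\mathfrak p}\Big(\frac1{\sqrt N}+\frac1{n^{1/4}}\Big).
\]
\item[(iii)] In the setting of (ii), if $\E[B_1^4]<\infty$, then
\[
\|H_d(\bar X)-H_{W^{(\Tc)}}(\bar X)\|_{L^2}\le C_0d^{\mathfrak p}\Big(\frac1{\sqrt N}+\frac1{n^{1/4}}+\frac{\sqrt{N(2+\log\Tc)}}{\Tc^{1/4}}\Big).
\]
\end{itemize}
\end{corollary}

\begin{remark}
This recovers \citet[Corollary~5.4]{Gonon}, with the moment condition of Remark~\ref{rmk:moment} made explicit. The range of $CT$ is larger, (i) has no logarithmic factor, and the last term of (iii) has $\sqrt N$ in place of $N$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:PDE}]
By Theorem~\ref{thm:levy}, the results of Section~\ref{sec:learning} apply to $H_d$ with $\theta\le cd^p$. The lower bound on $\lambda$ gives $\ell=\lambda\sqrt N\ge C_{\mathrm{wgt}}\theta d^{k+1}$. Under the respective hypotheses, $a_N\sqrt N$, $\sigma$, $m_Y$ and $\ell$ are bounded by fixed polynomials in $d$. The three claims are now Theorem~\ref{thm:ols}, Theorem~\ref{thm:constrained} and Proposition~\ref{prop:sgd}.
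\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Barron(1993)]{Barron}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem[De~Ryck et~al.(2025)]{DMSW}
T.~De~Ryck, S.~Mishra, Y.~Shang, and F.~Wang. Approximation theory and applications of randomized neural networks for solving high-dimensional PDEs. arXiv:2501.12145, 2025.

\bibitem[Forster and Warmuth(2002)]{FW}
J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64:76--102, 2002.

\bibitem[Gonon(2023)]{Gonon}
L.~Gonon. Random feature neural networks learn Black-Scholes type PDEs without curse of dimensionality. \emph{J. Mach. Learn. Res.}, 24(189):1--51, 2023. arXiv:2106.08900.

\bibitem[Gonon et~al.(2023)]{GGO}
L.~Gonon, L.~Grigoryeva, and J.-P. Ortega. Approximation bounds for random neural networks and reservoir systems. \emph{Ann. Appl. Probab.}, 33:28--69, 2023.

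\bibitem[He et~al.(2026)]{HFG}
G.~He, D.~Filipovi\'c, and L.~Gonon. Random feature neural networks for stochastic optimal control. arXiv:2611.30804, 2026.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Hsu et~al.(2021)]{HSSV}
D.~Hsu, C.~Sanford, R.~A. Servedio, and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. arXiv:2102.02336, 2021.

\bibitem[Klusowski and Barron(2018)]{KB}
J.~M. Klusowski and A.~R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. \emph{IEEE Trans. Inform. Theory}, 64:7649--7656, 2018.

\bibitem[Lamperski and Salapaka(2024)]{LS}
A.~Lamperski and S.~Salapaka. Function gradient approximation with random shallow ReLU networks with control applications. arXiv:2410.05071, 2024.

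\bibitem[Mehmood and Gonon(2026)]{MG}
M.~A. Mehmood and L.~Gonon. Random neural network expressivity for non-linear partial differential equations. arXiv:2605.25057, 2026.

\bibitem[Mourtada et~al.(2021)]{MVZ}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

\bibitem[Neufeld and Schmocker(2026)]{NS}
A.~Neufeld and P.~Schmocker. Universal approximation property of Banach space-valued random feature models including random neural networks. \emph{Ann. Appl. Probab.}, 2026. arXiv:2312.08410.

\bibitem[Rahimi and Recht(2008)]{RR}
A.~Rahimi and B.~Recht. Uniform approximation of functions with random bases. In \emph{46th Annual Allerton Conference on Communication, Control, and Computing}, 2008.

\bibitem[Sato(1999)]{Sato}
K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

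\bibitem[Shamir and Zhang(2013)]{SZ}
O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{Proceedings of the 30th International Conference on Machine Learning}, 2013. arXiv:1212.1824.

\end{thebibliography}
}
\end{document}
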